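# Steady States of Stochastic Process Algebra Models as Functions of the Concentration Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplying the initial populations of a PEPA model by $n$ gives a family of Markov chains with a common fluid approximation. This paper asks how their steady state can depend on $n$. We consider models with finite rational rates whose chains are all irreducible, and rewards that are rational affine functions of the scaled populations. For rewards that settle in time polynomial in $n$, we give a complete answer. Up to $o(1)$, the sequences in $[0,1]$ that occur as steady-state mean rewards are exactly the acceptance probabilities of probabilistic Turing machines using space $O(\log n)$ and time $n^{O(1)}$ on input $n$.

In particular, there is a fixed model, with a convergent fluid solution, whose steady-state reward tends to $1$ along the primes and to $0$ along the composite numbers. Hence the scaled steady-state means need not converge, a point left open by Ding and Hillston. Convergence of the reward is undecidable, and its limit can be uncomputable. The models use multi-way synchronisation, but no passive rates and no leader. They find $n$ exactly by measuring their own fluctuations.

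## 1. Introduction

Models written in the stochastic process algebra PEPA [1] often contain many copies of a few components. The underlying continuous time Markov chain (CTMC) is then too large to solve, and it is commonly replaced by ordinary differential equations (ODEs), the fluid approximation [2]. Ding and Hillston [3] justified this by multiplying the initial populations by an integer $n$, the *concentration level*. On bounded time intervals the scaled CTMCs converge to the solution of the ODEs.

Many performance measures, however, are taken in the steady state. Remark 2 of [3] leaves open whether the scaled steady-state means converge as $n\to\infty$, and passes to a subsequence. We ask a broader question: *which functions of $n$ can be the steady state of one fixed model?*

One might expect a tame answer. The level occurs neither in the activity rates nor in the ODEs. An irreducible chain can record nothing permanently. Passing from $n$ to $n+1$ adds a bounded number of components to populations that typically fluctuate by $\sqrt n$.

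Nevertheless, any randomised computation in space $O(\log n)$ and time $n^{O(1)}$ can be displayed by the steady state, up to an error that vanishes as $n\to\infty$. For rational models and rewards that settle in polynomial time, nothing else can. Our models contain a computer whose clock is driven by noise, and which therefore stands still in the fluid approximation. The computer measures the mean absolute deviations of three binomial populations so precisely that it can recover $n$.

Section 2 fixes the terminology. Section 3 introduces networks of noisy nodes and translates them into PEPA. Sections 4 and 5 build the computer and the measuring device. Section 6 proves the characterisation and its consequences. Related work is discussed in Section 7, and Section 8 concludes. The appendix proves the routine probabilistic estimates.

## 2. The PEPA modelling formalism

### 2.1 Numerical representation

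We use the representation of [3]. A model has finitely many component types, each with finitely many local derivatives. The entry $\mathbf x[P]$ of the state counts the components in derivative $P$.

An activity $l$ involves one or more types. In the $i$th of them it has a local rate $r_i$ and moves one component from a derivative $P_i$ to a different derivative. It fires at rate
$$f(\mathbf x,l)=\min_i r_i\,\mathbf x[P_i].$$
Throughout, **all local rates are finite positive rationals**. A choice of outcomes is represented by several activities. Any such list of activities is a PEPA model: give each activity its own action type, put the copies of each component type in parallel, and let these groups cooperate on the action types they share.

Identifying $l$ with its transition vector, the *fluid solution* $X(t)$ solves $\dot X=\sum_l l\,f(X,l)$, starting from the integer initial state $\mathbf x_0$.

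### 2.2 Density dependent CTMCs and rewards

Let $X_n$ be the CTMC started at $n\mathbf x_0$, and put $\hat M_n(t)=E[X_n(t)/n]$.

**Definition 1.** A model is *irreducible* if every $X_n$ is irreducible on its reachable states. In that case $\hat M_n(\infty)=\lim_{t\to\infty}\hat M_n(t)$ exists. A *reward* is an affine function $\varphi$ with rational coefficients. It *settles in polynomial time* if, for some integer $k$,
$$\sup_{t\ge n^k}\big|\varphi(\hat M_n(t))-\varphi(\hat M_n(\infty))\big|\longrightarrow0 .$$

The "particular condition" of [3] is the much stronger bound $\|\hat M_n(t)-\hat M_n(\infty)\|\le Be^{-At}$. If it holds for all $n$, then $\hat M_n(\infty)$ converges, because $\hat M_n(t)\to X(t)$ for each $t$ [3, Lemma 1].

**Definition 2.** A *small machine* is a Turing machine with fair coins which, given $n$ in binary, uses space $O(\log n)$ and halts within $n^{O(1)}$ steps, whatever the coins show.

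## 3. Networks of noisy nodes

### 3.1 Definition and basic estimates

A *unit form* in variables $z_j$ is an affine function with integer constant term and coefficients in $\{0,\pm1\}$. A *term* is an expression $\lambda\min(\ell_1,\dots,\ell_k)$, where the $\ell_i$ are unit forms and $\lambda>0$ is rational.

**Definition 3.** A *network* has finitely many nodes $z_j\in[-R_j,R_j]\cap\frac1n\mathbb Z$, with $R_j$ an integer. Node $j$ has two sums of terms, $\rho_j^+$ and $\rho_j^-$, which do not involve $z_j$. It jumps by $\pm1/n$ at rate
$$n\Big(\tfrac12(R_j\mp z_j)+\rho_j^\pm(z)\Big),\tag{1}$$
except that jumps out of its range are suppressed. Its *input* is $I_j=\rho_j^+-\rho_j^-$.

A *source* is a node with $R_j=1$ and no terms. For every other node we require that, on the whole box, $|I_j|\le R_j-2$ and all forms in its terms are at least $5$.

The requirement on forms costs nothing. Add a large integer $B$ to every form of a term, and add the term $\lambda B$ to the opposite sum. Both rates grow by the same constant and the input is unchanged. We omit these constants from now on.

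By inclusion–exclusion, a maximum of minima of unit forms is a linear combination of minima. So any rational linear combination of max–min expressions in unit forms of the other nodes can be an input.

A quantity is *negligible* if it is $O(n^{-c})$ for every $c$. Fix any time horizon polynomial in $n$. An assertion holds *with overwhelming probability* (w.o.p.) if the probability that it fails before the horizon is negligible, **uniformly in the initial state**. Put
$$\varepsilon=n^{-1/2}\log^2n,\qquad \omega=n^{1/4}\varepsilon,\qquad [s]_c=\max(-c,\min(s,c)).$$

**Lemma 1.** *Statements (a)–(c) hold w.o.p. after time $\log n$.*

*(a) We have $dz_j=(I_j-z_j)\,dt+dM_j$, where $M_j$ is a martingale and*
$$|M_j(t)-M_j(s)|\le\varepsilon\sqrt{1+t-s}.$$
*The process $\nu_j(t)=\int_0^te^{s-t}dM_j(s)$ satisfies $|\nu_j|\le\varepsilon$. If $\psi$ is a fixed Lipschitz function of the sources, with stationary mean $\bar\psi$, then also $|\int_s^t(\psi-\bar\psi)|\le\varepsilon\sqrt{1+t-s}$.*

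*(b) If $I_j$ stays in an interval during $[t-\log n,t]$, then $z_j(t)$ is within $O(\varepsilon)$ of that interval. In particular, sources are $O(\varepsilon)$.*

*(c) Suppose a function $V$ has drift at least $c/n$ in a region, for a constant $c>0$, and $0\le V\le B$ there and one jump beyond. Then every stay in the region lasts $O(1+Bn\log^2n)$.*

*(d) Two copies of a node supplied with the same $\rho^\pm(t)$ can be coupled so that their expected distance is at most $e^{-t}$ times their initial distance.*

The proof is in the appendix.

A set of nodes is *closed* if its rates depend on no other node. Conditional on the entire path of a closed set, the remaining nodes form a time-inhomogeneous chain with rates (1). Lemma 1 applies to that chain uniformly in the given path.

### 3.2 Translation into PEPA

**Proposition 1.** *From a network one can construct an irreducible PEPA model, with two derivatives per type, that has the following properties.*

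1. *For suitable derivatives $P_j$, the process $z_j=X_n[P_j]/n-R_j$ can be coupled to agree w.o.p. with the network from time $\log n$ on. From that time, w.o.p. every derivative holds at least $n/2$ components.*
2. *The fluid solution converges if the solution of $\dot z=I(z)-z$, $z(0)=0$, converges.*

*Proof.* Give each occurrence $T$ of a term an auxiliary variable $b_T\in[0,4]$. Every type has derivatives "on" and "off". There are three kinds:

- $Z_j$ has $2R_jn$ components, of which $n(R_j+z_j)$ are on.
- $H_T$ has $4n$ components, of which $nb_T$ are on.
- For each form $\ell$ of $T$, the type $W_{T,\ell}$ has $n(\ell(z)-b_T)\ge n$ components on. Its population is a multiple of $n$ so large that at least $n$ are always off.

Initially $z=0$ and $b_T=2$. The activities are listed below. In the last two rows $T=\lambda\min_i\ell_i$ is a term of $\rho_j^\pm$.

| Effect | Designated types | Their local rate | Nominal rate divided by $n$ |
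|---|---|---|---|
| $z_j\pm1/n$ | $Z_j$ | $1/2$ | $(R_j\mp z_j)/2$ |
| $b_T\pm1/n$ | $H_T$ | $\kappa$ | $\kappa(2\mp(b_T-2))$ |
| $z_j\pm1/n$, $b_T+1/n$ | all $W_{T,\ell_i}$ | $\lambda$ | $\lambda(\min_i\ell_i-b_T)$ |
| $z_j\pm1/n$, $b_T-1/n$ | $H_T$ | $\lambda$ | $\lambda b_T$ |

Since $T$ does not involve $z_j$, each activity changes each count by at most one. It is shared by exactly the types whose counts change. Undesignated participants have a local rate $\Lambda$ exceeding every value in the last column. They can therefore reduce the nominal rate only if the derivative they leave holds fewer than $n$ components.

This never happens in the first two rows. Those activities connect all lattice points $(z,b)$ of the box, so the model is irreducible.

Call a state *regular* if all $b_T\in[1,3]$ and $|z_j|\le R_j-1$ for all non-sources. In a regular state all rates are nominal, and the last two rows add up to $T(z)$. Thus $z$ has exactly the rates (1).

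Choose $\kappa$, before $\Lambda$, so large that $b_T$ has inward drift at least $1$ whenever $|b_T-2|\ge1/2$. If all $b_T\in[1,3]$ and a non-source has $|z_j|\ge R_j-3/2$, only its outward rates can be reduced. Its inward drift is then at least $1/2$. By the confinement estimate in the appendix, the state is w.o.p. regular after a bounded time. Sources always have their exact rates. This proves the first claim.

The same drift bounds keep the fluid solution regular. There $\dot z=I(z)-z$, and each $b_T$ solves a stable scalar linear equation driven by $z$. This proves the second claim. ∎

### 3.3 Circuits and pairs

Let $G$ be a maximum of minima of rational affine functions of some nodes. A *circuit* for $G$ has one node for each affine function, with that function as input. Its output node has as input the corresponding max–min of these nodes. By Lemma 1(b), if the arguments stay within $\delta$ of a point $x$ for time $2\log n$, the output is $G(x)+O(\delta+\varepsilon)$. If $|G|\le1$, we also apply $[\,\cdot\,]_1$ to the input of the output node, which keeps the output within $O(\varepsilon)$ of $[-1,1]$ regardless of the arguments.

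A *pair* consists of nodes $y,\tilde y$ with
$$I_y=\tilde y+d,\qquad I_{\tilde y}=h(y).$$
We call $d$ its *drive* and $\tilde y$ its *output*. The pair is a *register* if $h(y)=[y]_3$, and a *latch* if $h(y)=4[y]_1$.

For a register, $Y=(y+\tilde y)/2$ has drift
$$\tfrac12\big(d+[y]_3-y\big).\tag{2}$$
If $d=O(\varepsilon)$, Lemma 1(b) bounds first $|\tilde y|$ and then $|y|$ by $3+O(\varepsilon)$. The drift of $y-\tilde y$ is then $-2(y-\tilde y)+O(\varepsilon)$. So after time $O(\log n)$ both nodes equal $Y+O(\varepsilon)$.

Our networks consist of sources, pairs and circuits. Circuits read only outputs of pairs, and the first node of a pair is read only by its own output. The ranges required by Definition 3 can therefore be chosen in order: $R=6$ for outputs of pairs, then the circuits, then the first nodes of pairs.

## 4. Computing with fluctuations (I): a processor

### 4.1 A clock driven by noise

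Take a source $\xi_0$ and two registers with means $Y_1,Y_2$. Let circuits $u_1,u_2$ compute $\tilde y_1-2\tilde y_2$ and $2\tilde y_1+\tilde y_2$. Give register $i$ the drive
$$[u_i]_m,\qquad m=\min\big(|\xi_0|,\ \max(0,|\tilde y_1|-1,|\tilde y_2|-1)\big).$$
For $o_1=(3,0)$, $o_2=(0,3)$ and $o_3=(-3,0)$, let the *gate* $g_i$ be the output of a circuit for
$$\big[\,50-80\,\|(\tilde y_1,\tilde y_2)-o_i\|_\infty\big]_{10}.$$
These nodes form a closed set, the *clock*.

**Lemma 2.** *W.o.p., time after $n^2$ divides into cycles. Each cycle consists of three windows, numbered $1,2,3$, each followed by a gap. Each window contains a subinterval called its core. Windows, cores and gaps have length $\Theta(\sqrt n)$. We have $g_i\ge9$ in the core of window $i$, and $g_i\le-9$ outside window $i$.*

*Proof.* The drives are $O(\varepsilon)$, so $u_1=Y_1-2Y_2+o(1)$ and $u_2=2Y_1+Y_2+o(1)$. The drift equations are symmetric under a quarter turn of the plane.

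*Leaving the centre.* Put $V=|Y_1|+|Y_2|$ and suppose $V\le5/2$. By symmetry take $Y_1,Y_2\ge0$. If $m>0$ then $u_2\ge1-o(1)$, so $[u_2]_m=m\ge-[u_1]_m$. Hence $Y_1+Y_2$ has nonnegative drift, and its square has drift at least $1/(4n)$. The function $V^2$ dominates this square and equals it at the current state, so its drift is at least as large. By Lemma 1(c), $V$ reaches $5/2$ within time $O(n\log^2n)$.

*Going round.* Let $\mu\sim(\pi n)^{-1/2}$ be the stationary mean of $|\xi_0|$, computed in (6) below. Use the time scale $\tau=\mu t/2$. On bounded $\tau$-intervals the martingale increments are $o(1)$, and $\frac12\int|\xi_0|\,dt=\Delta\tau+o(1)$. The term $[y]_3-y$ in (2) acts only next to $\pm3$, and points inwards.

Consequently, paths satisfying Lemma 1 have uniformly convergent subsequences. Every limit stays in $[-3,3]^2$ and has 1-Lipschitz coordinates. Outside $[-1,1]^2$ it satisfies
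$$Y_1'=\operatorname{sgn}(Y_1-2Y_2),\qquad Y_2'=\operatorname{sgn}(2Y_1+Y_2),$$
where each equation holds whenever its coordinate lies in $(-3,3)$ and the argument of the sign is nonzero.

These conditions determine the path when $V(0)\ge5/2$. In the quadrant $Y_1>0$, $Y_2\ge0$, the coordinate $Y_2$ rises until it stops at $3$. Meanwhile $Y_1-2Y_2$ strictly decreases. So $Y_1$ rises, stopping at $3$, while $Y_1>2Y_2$, and afterwards falls. The value of $V$ does not decrease before $Y_2=3$. The path thus reaches a point $(0,r)$ with $r\ge5/2$ within time $9/2$. A path starting at $(r,0)$ with $r\ge5/2$ passes through $(3,3/2)$, $(3/2,3)$ and $(0,3)$.

Hence after time $9$ every limit goes round the octagon with vertices $(\pm3,\pm3/2)$ and $(\pm3/2,\pm3)$, with period $18$. As $V\ge3$ there, the argument applies again at every later time. Each revolution of the actual path is therefore within $o(1)$ of this motion. Take window $i$ and its core to be the passages of this motion within distance $1$ and $1/4$ of $o_i$. ∎

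From now on we condition on a clock path with these properties, so that the windows are deterministic.

### 4.2 Storing numbers and signs

Put
$$\Gamma(e,g)=\tfrac12\big(\min(e,g)-\min(-e,g)\big).$$
Then $\Gamma(e,g)=\theta e$ for some $\theta\in[0,1]$. We have $\theta=1$ if $g\ge|e|$, and $\theta=0$ if $g\le-|e|$.

A pair with *target* $v$ and gate $g=g_i$ has drive $\Gamma(v-\tilde y,g)$. Here $v$ is a constant in $\{0,\pm1\}$, or the output of a circuit for a function bounded by $1$. Thus $I_y=(1-\theta)\tilde y+\theta v$, with $\theta=1$ in the core and $\theta=0$ outside the window. For these pairs we specify the rates by
$$\rho_y^\pm=\pm\tfrac12\tilde y+\tfrac12\min\big(\pm(v-\tilde y),g\big),\qquad 
\rho_{\tilde y}^\pm=\lambda\big(\min(\pm y,c)\mp\tfrac12y\big),\tag{3}$$
where $h(y)=\lambda[y]_c$.

**Lemma 3.** *Suppose the target of a register is within $\delta$ of $a$ throughout a window, where $|a|+\delta\le2$. Then w.o.p. both nodes are within $\delta+O(\omega)$ of $a$ from the end of the core until the register's next window. If this bound holds at the start of the window, it holds throughout. From the middle of the following gap until the register's next window, both nodes are within $O(\omega)$ of a common constant.*

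*Proof.* In the core $I_y=v$, so two applications of Lemma 1(b) give the bound at its end. From any time at which the bound holds, let $\chi,\tilde\chi$ start at zero and solve
$$d\chi=(\tilde\chi-\chi)\,dt+dM_y,\qquad d\tilde\chi=(\chi-\tilde\chi)\,dt+dM_{\tilde y}.$$
Taking their sum and difference shows that both are $O(\omega)$ for time $O(\sqrt n)$. While $|y|\le3$, the functions $w=y-\chi$ and $\tilde w=\tilde y-\tilde\chi$ satisfy
$$\dot w=(1-\theta)\tilde w+\theta(v-\tilde\chi)-w,\qquad \dot{\tilde w}=w-\tilde w.$$
A square with centre $(a,a)$ and half-side $\delta+O(\omega)$ is therefore invariant. When $\theta=0$, the sum $w+\tilde w$ is constant and the difference decays exponentially. ∎

**Lemma 4.** *W.o.p., from the middle of the gap after its window until its next window, the output of a latch is $4\beta+O(\varepsilon)$ for a fixed $\beta\in\{\pm1\}$. If $\pm v\ge\omega$ throughout the window, then $\beta=\pm1$ respectively.*

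*Proof.* Put $w=y-\nu_y$ and $\tilde w=\tilde y-\nu_{\tilde y}$, so that $\dot w=I_y-w$ and $\dot{\tilde w}=I_{\tilde y}-\tilde w$. For $5\varepsilon\le\delta\le1$ let
$$K_\delta=\{w\ge\delta,\ \tilde w\ge2\delta\}.$$
Suppose $\theta=0$ or $v\ge2\delta$. On the side $w=\delta$ we have $\dot w\ge\delta-\varepsilon>\delta/2$. On the side $\tilde w=2\delta$ we have $\dot{\tilde w}\ge2\delta-4\varepsilon>\delta$.

So $K_\delta$ is invariant, and when $\theta=0$ we may let $\delta$ grow like $e^{t/2}$. The pair then passes from $K_{5\varepsilon}$ to $K_1$ in time $O(\log n)$, and in $K_1$ we have $I_{\tilde y}=4+O(\varepsilon)$. If $v\ge\omega$, the pair is in $K_{5\varepsilon}$ at the end of the core. The negative case is symmetric.

It remains to exclude a long stay outside $\pm K_{5\varepsilon}$ with $\theta=0$. During such a stay, $w\ge5\varepsilon$ implies $\dot w\le11\varepsilon-w$, and $\tilde w\ge10\varepsilon$ implies $\dot{\tilde w}\le24\varepsilon-\tilde w$. The same holds with signs reversed. After time $\log n$ both nodes are thus $O(\varepsilon)$. There the drift of $2y+\tilde y$ equals $2y+\tilde y$, so its square has drift at least $1/n$. Lemma 1(c), with $B=O(\varepsilon^2)$, bounds the stay by $O(\log^6n)$. ∎

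**Lemma 5.** *Consider a register with constant target $a=\pm1$, or a latch with constant target $a=0$. Condition on any history up to the start of its window. The law of its path from the end of the core to the end of the following gap is then at negligible total variation distance from a law invariant under reflection in $(a,a)$.*

*Proof.* Compare the pair with a copy placed at $(a,a)$ at the start of the core. In the core, (3) gives $\rho_y^\pm=\pm a/2$. Distinct values differ by at least $1/n$. By Lemma 1(d), the first nodes therefore coalesce w.o.p. in the first half of the core, and the outputs in the second half.

By (1) and (3), reflection exchanges the upward and downward rates. This is true everywhere for the latch. For the register it is true while both nodes are within $1$ of $a$, which the copy satisfies w.o.p. by Lemma 3. ∎

In particular, a latch with target $0$ supplies one *coin* per cycle. Given the past, the coin is fair up to a negligible error.

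### 4.3 Simulation of Turing machines

A *processor* is specified by finitely many rational affine *tests* $L_i$, and a rational affine map $G_\beta$ for each sign vector $\beta$. Its state $x$ is the vector of outputs of some registers. Tests may involve $x$ and the outputs of other registers. It is wired as follows.

1. Latches with gate $g_1$ have the targets $[L_i]_1$. One further latch is a coin. Write $\mathbf k$ for their outputs.
2. Auxiliary registers with gate $g_2$ have as targets the coordinates of
$$\Big[\max_\beta\big([G_\beta(x)]_1-\|\mathbf k/4-\beta\|_\infty\big)\Big]_1 .$$
At $\mathbf k=4\beta$ this equals $[G_\beta(x)]_1$.
3. The state registers, with gate $g_3$, have the clipped auxiliary outputs as targets.

Each group of pairs reads the others only while they are holding their values. Lemmas 3 and 4 show that, after one initial cycle, w.o.p. every cycle selects a sign vector $\beta$ and performs
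$$x\longleftarrow[G_\beta(x)]_1+O(\omega).\tag{4}$$
Moreover $\beta_i=\operatorname{sgn}L_i$ whenever $|L_i|\ge n^{-1/5}$ from the middle of the preceding gap to the end of window 1.

A finite control is stored in registers with values $\pm1$, which are tested and rewritten in every cycle. A *restart* is a choice of $\beta$ for which $G_\beta$ is the constant initial state. It works whatever the previous state was.

**Proposition 2.** *Fix a constant $C$ and a Turing machine that may toss coins and consult tests. There is a processor which, after a restart, w.o.p. simulates the machine for as long as it uses at most $C\log n$ cells. Each step takes $O(\log n)$ cycles.*

*Proof.* Represent the tapes by binary stacks. Deal each stack in rotation onto a constant number of shorter stacks, so that all depths are at most $\frac16\log_3n$.

Store a word $s_1\cdots s_k$ over $\{\pm1\}$ as $x=2\sum_i s_i3^{-i}$. The empty word is $0$, and every other word has $s_1x>1/3$. So the tests $x\pm1/6$ identify the top symbol. Pushing $s$ is $x\mapsto(x+2s)/3$, and popping it is $x\mapsto3x-2s$.

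After every step, refresh each stack in turn. Zero a scratch register, move the symbols onto it, zero the original register, and move them back. Between two zeroings a register is in use for $O(\log n)$ cycles and is popped at most $\frac16\log_3n+O(1)$ times. By (4), its error is $O(n^{1/6}\omega\log n)=o(1)$. By induction every symbol is read correctly. ∎

## 5. Computing with fluctuations (II): measuring the level

### 5.1 A statistic that determines the level

Take sixteen new sources $\xi_1,\dots,\xi_{16}$. Put $S_k=\xi_1+\dots+\xi_k$ and
$$\psi_1=\tfrac12|S_4|-|S_1|,\qquad \psi_2=\tfrac14|S_{16}|-\tfrac12|S_4|.$$

**Lemma 6.** *The stationary means $\bar\psi_1,\bar\psi_2$ are $\Theta(n^{-3/2})$, and*
$$\frac{15\,\bar\psi_2}{64\,(4\bar\psi_2-\bar\psi_1)}=n-\frac{215}{256}+O(1/n).\tag{5}$$

*Proof.* In equilibrium $nS_k+kn$ is binomial with parameters $2kn$ and $1/2$. De Moivre's formula for its mean absolute deviation, followed by Stirling's series, gives
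$$\frac{E|S_k|}{\sqrt k}=\sqrt k\binom{2kn}{kn}4^{-kn}=\frac{F(kn)}{\sqrt{\pi n}},\tag{6}$$
where
$$F(m)=1-\frac1{8m}+\frac1{128m^2}+\frac5{1024m^3}+O(m^{-4}).$$
Hence $\sqrt{\pi n}\,\bar\psi_1=D(n)$ and $\sqrt{\pi n}\,\bar\psi_2=D(4n)$, with
$$D(n)=F(4n)-F(n)=\frac3{32n}\Big(1-\frac5{64n}-\frac{105}{2048n^2}+O(n^{-3})\Big).$$
The left side of (5) is therefore
$$n\,\frac{1-5/(256n)+O(n^{-2})}{1+105/(128n)+O(n^{-2})}.\qquad∎$$

To use (5) we need relative precision $o(n^{-2})$, although a register is only accurate to $\omega$. We therefore integrate $\psi_i$ for a long time, remove the accumulated amount in portions, and count the portions. The portions are noisy, but their bias is negligible.

### 5.2 Unbiased portions

Let $(c,\tilde c)$ be a register with drive
$$\Gamma(-1-\tilde c,g_2)+\Gamma(1-\tilde c,g_3),$$
each gating term being split as in (3). Outside its window a gating term adds the same amount $g_i/2$ to both rates, so Lemmas 3 and 5 apply to each window separately. The register moves to $-1$ in window 2 and to $+1$ in window 3. The *portion* of cycle $k$ is
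$$A_k=\int_{\text{window }3}\Gamma(1-\tilde c,g_3)\,dt .$$

**Lemma 7.** *Let $\sigma_k\in\{0,\pm1\}$ be determined by the history up to the start of window 2 of cycle $k$. Then w.o.p., over any $m$ consecutive cycles,*
$$\sum_k\sigma_k(A_k-4)=O(\sqrt m\log n).$$

*Proof.* Let $[s,t]$ be window 3. By Lemma 3 with $a=0$, we have $|c|\le1+o(1)$ there. So by (2), $A_k$ w.o.p. equals
$$A_k'=(c+\tilde c)\Big|_s^t-(M_c+M_{\tilde c})\Big|_s^t .$$
Condition on the history that determines $\sigma_k$. By Lemma 5, the means of $c+\tilde c$ at times $s$ and $t$ are $-2$ and $2$, up to negligible errors. The martingale increment has mean zero.

Also $A_k'=4+O(\omega)$ w.o.p., and $A_k'$ has bounded second moment. Hence $[A_k'-4]_1$ has negligible conditional mean and w.o.p. equals $A_k-4$. Azuma's inequality completes the proof. ∎

### 5.3 The measurement

For $i=1,2$, *meter $i$* is a register $(s,\tilde s)$ with drive
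$$\psi_i+\Gamma\big(-\tilde s,\min(g_2,k_0)\big)-\Gamma\big(1-\tilde c,\min(g_3,k_+)\big)+\Gamma\big(1-\tilde c,\min(g_3,k_-)\big).$$
Here $k_0,k_+,k_-$ are outputs of latches set by a processor's finite control, with separate latches for each meter. In windows 2 and 3 they equal $\pm4+o(1)$, while the first arguments of $\Gamma$ are at most $3+o(1)$ in modulus. They therefore enable or disable their terms *exactly*.

In any cycle the processor can thus zero the meter, or subtract $\sigma_kA_k$ from $s+\tilde s$ with $\sigma_k\in\{0,\pm1\}$ of its choice.

**Proposition 3.** *There is a program using $O(\log n)$ cells which, after a restart and if not restarted again, w.o.p. writes $n$ in binary within time $n^{121}$.*

*Proof.* The program zeroes both meters and then polls them repeatedly by testing $\tilde s\pm3/2$. If a meter is found above $3/2$, it uses $\sigma_k=1$ for one cycle. If it is found below $-3/2$, it uses $\sigma_k=-1$. It records $N_i=\sum_k\sigma_k$ for each meter.

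Let $W$ be the number of polls until meter 1 first receives or loses a portion. The program stops after $W^{40}$ polls and outputs
$$\Big\lceil\frac{15N_2}{64(4N_2-N_1)}\Big\rceil.\tag{7}$$
While the counters are polynomially bounded, successive polls are $(\log n)^{O(1)}$ cycles apart.

*The meters stay in their linear range.* Over a cycle, $\int\psi_i=O(\omega)$, so it can be included in the noise in Lemma 3. The zeroing therefore leaves a meter at $O(\omega)$, and between polls a meter wanders by only $o(1)$.

In window 3, the pair $(s+\sigma_kc,\ \tilde s+\sigma_k\tilde c)$ satisfies the linear equations of an undriven register with this noise. It thus changes by $O(\omega)$. Meanwhile $c$ goes from $-1$ to $1$ without leaving $[-1,1]$, up to $o(1)$. So a portion takes $s$ from $3/2$ to $-1/2$, or from $-3/2$ to $1/2$, with $o(1)$ overshoot. By induction $|s|\le3/2+o(1)$ throughout.

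*The counts measure the means.* Measure $t$ from the end of the zeroing window. Integrate (2), and use the boundedness of the meter together with Lemmas 1(a) and 7. At the end of every cycle,
$$4N_i=\bar\psi_i\,t+O(\sqrt t\log n).\tag{8}$$

By Lemma 1(a), meter 1 needs time at least $n/(\log n)^{O(1)}$ to reach a threshold. Hence $W\ge n^{1/4}$. Until then $N_1=0$, so (8) gives $t=O(n^3\log^2n)$, and hence $W\le n^3$. The counters are thus polynomially bounded, and the program stops at a time between $n^{10}$ and $n^{121}$.

At that time (8) gives $4N_i=\bar\psi_it\,(1+O(n^{-3}))$. Since $4\bar\psi_2-\bar\psi_1=\Theta(\bar\psi_2/n)$, the quotient in (7) differs from the one in (5) by $O(1/n)$. Its ceiling is $n$. ∎

## 6. Steady states: a characterisation

### 6.1 Rare restarts

The processor eventually makes an error, and might then remain in a faulty loop for a very long time. To control the steady state we restart it, rarely, from outside.

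**Lemma 8.** *For every integer $k\ge3$ there are an integer $K$ and a closed set of nodes, containing the clock, with the following behaviour. It sends signals by setting a register from $-1$ to $+1$ for one cycle. With probability $1-o(1)$, uniformly in the initial state, it sends a signal during $[n^3,n^K-n^k)$ and none during $[n^K-n^k,n^K]$.*

*Proof.* Take an undriven register with mean $Y$. While $Y\le2$, its drift (2) is nonnegative, so $(Y+4)^2$ has drift at least $1/(4n)$. By Lemma 1(c) and symmetry, $Y$ visits both $2$ and $-2$ within every interval of a suitable length $O(n\log^2n)$. By Lemma 1(a), crossing $[-1/2,1/2]$ takes time at least $n/(\log n)^{O(1)}$.

A second processor sets a control bit when it finds this register below $-1$. When it finds it above $1$ with the bit set, it clears the bit. Call this a *tick*. Whatever the initial state, w.o.p. ticks after time $2n^2$ are between $n^{1/3}$ and $n$ cycles apart.

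Put $q=4k+4$. At each tick the second processor sends a signal if a flag is up, and restarts the following program.

> Raise the flag. In round $j=1,2,\dots$, toss $q$ coins, lower the flag if any shows tails, and count to $2^j$.

Before the next tick, at least $\frac14\log_2n$ rounds are completed and at most $\log_2n+2$ are begun.

A coin is produced in every cycle. The cycles whose coins would be used by a run showing only heads lie at fixed offsets from the tick. So, outside an event of negligible probability, a signal at the next tick is:

- guaranteed if a specified set of at most $q(\log_2n+2)$ coins, all produced within time $n^2$, shows only heads;
- impossible unless a specified set of at least $\frac q4\log_2n$ coins shows only heads.

Given the past, each interval of length $n^3$ therefore contains a trial that succeeds with probability at least $n^{-2q}$. With $K=2q+5$, w.o.p. some signal is sent during $[n^3,n^K]$. By a union bound over cycles, the probability of a signal in the last $n^k$ time units is $O(n^{k-q/4})=O(1/n)$. ∎

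### 6.2 The main theorem

**Theorem 1.** *For a sequence $(p_n)$ in $[0,1]$, the following are equivalent.*

*(a) There are an irreducible PEPA model with finite rational rates and a reward $\varphi$ settling in polynomial time such that $\varphi(\hat M_n(\infty))=p_n+o(1)$.*

*(b) There is a small machine that accepts $n$ with probability $p_n+o(1)$.*

*Given the machine in (b) and its resource bounds, a model as in (a) can be constructed effectively, with these further properties:*

- *every type has two local derivatives;*
- *the reward is $\varphi(\mathbf x)=\mathbf x[P]-6$ for one derivative $P$;*
- *with steady-state probability $1-o(1)$, every derivative holds at least $n/2$ components;*
- *the fluid solution from $\mathbf x_0$ converges.*

*Proof.* **(b) implies (a).** Let a main processor run the program of Proposition 3 and then the given machine. It then halts, writing the verdict $0$ or $1$ to a designated register in every subsequent cycle. Choose $k$ so that all this takes time less than $n^k/2$ for large $n$. Add the nodes of Lemma 8, and let each signal restart the main processor. The choice of $k$ is not circular, since enlarging the network affects our constants but not our exponents.

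Condition on a path of the closed set in Lemma 8 that has the stated properties. The last restart before time $n^K$ is then deterministic, and it is followed by an undisturbed run. By Propositions 2 and 3, w.o.p. this run finds $n$ and simulates the machine on it. By Lemma 5, its verdict is $1$ with probability $p_n+o(1)$.

By Lemma 3, the output $z_*$ of the designated register at time $n^K$ equals the verdict up to $o(1)$. Since $z_*$ is bounded,
$$E\,z_*(n^K)=p_n+o(1),\qquad\text{uniformly in the initial state.}$$

Apply Proposition 1. The same estimate holds in the PEPA model at time $n^K+\log n$, uniformly over its states. By the Markov property it holds at every later time, and in the steady state. So the reward corresponding to $z_*$ settles in polynomial time and has the required mean. The bound on the populations passes to the steady state in the same way.

It remains to consider $\dot z=I(z)-z$ with $z(0)=0$. The sources and the two clock registers stay at zero, so the gates tend to $-10$. After a finite time all drives vanish, and every pair satisfies
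$$\dot y=\tilde y-y,\qquad \dot{\tilde y}=h(y)-\tilde y .$$
As $h$ is Lipschitz and nondecreasing, the two derivatives solve a linear system with nonnegative off-diagonal coefficients. Either they have strictly opposite signs forever, or they eventually share a weak sign. Both nodes are thus eventually monotone, and they converge. The circuits then converge too. Proposition 1 gives convergence of the fluid solution.

**(a) implies (b).** Let $k$ be the settling exponent. A state of $X_n$ occupies $O(\log n)$ bits, and its total rate is $O(n)$. Simulate $X_n$ up to time $n^k$ in steps of length $\Delta=n^{-k-3}$. In each step fire at most one activity, choosing $l$ with probability $\Delta f(\mathbf x,l)$.

The total variation error is $O(n^2\Delta^2)$ per step, hence $O(1/n)$ in all. Rounding the probabilities to sufficiently many, $O(\log n)$, bits preserves this bound. The average reward of $n$ independent simulations differs from $p_n$ by $o(1)$ in mean. Accept with probability equal to this average, clipped to $[0,1]$ and rounded to $\lceil\log_2 n\rceil$ bits. This is a small machine. ∎

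### 6.3 Consequences

**Corollary 1.** *There is an irreducible PEPA model with finite rational rates and a convergent fluid solution in which, for some derivative $P$, the entry $\hat M_n(\infty)[P]$ tends to $7$ along the primes and to $6$ along the composite numbers. In particular, $\hat M_n(\infty)$ does not converge.*

*Proof.* Trial division is a small machine. ∎

Taking $p_n$ to be the parity of the binary length of $n$ gives a model for which $\hat M_n(\infty)$ converges along no infinite arithmetic progression.

**Corollary 2.** *It is undecidable whether $\varphi(\hat M_n(\infty))$ converges. This remains so when the model is promised to be irreducible, with a convergent fluid solution and a reward that settles in polynomial time.*

*Proof.* Given a Turing machine $U$, put $p_n=0$ if $U$ halts within $\log_2n$ steps, and $p_n=n\bmod2$ otherwise. This sequence is computed by a small machine with explicit bounds. It converges exactly when $U$ halts. ∎

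**Corollary 3.** *A number in $[0,1]$ equals $\lim_n\varphi(\hat M_n(\infty))$ for some irreducible model with finite rational rates and some reward if and only if it is the limit of a computable sequence of rationals. Such a number can be uncomputable.*

*Proof.* The balance equations make $\varphi(\hat M_n(\infty))$ a computable sequence of rationals. Conversely, run an algorithm listing a given sequence for $\log_2n$ steps. Let $p_n$ be the last term it has produced, clipped to $[0,1]$, or $0$ if there is none. Theorem 1 applies. An uncomputable example is $\sum2^{-i}$, summed over the indices $i\ge1$ of halting machines. ∎

**Remark.** Without the settling assumption we do not have an exact characterisation, but the possible gain is limited. The balance equations form a rational linear system of size $n^{O(1)}$. Determinants are computable in uniform $\mathrm{NC}^2$ [16], so the steady-state reward of any irreducible rational model is computable in space $O(\log^2n)$.

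## 7. Related work

Our setting and the question of convergence come from Ding and Hillston [3]. Benaïm and Le Boudec [4] proved that every limit point of the stationary distributions is invariant for the fluid flow. This gives convergence when all fluid solutions tend to the same point, which does not hold in our examples of non-convergence. Borkar and Sundaresan [5] studied large deviations of the invariant measures of mean field models. These results constrain where the stationary mass can lie, but do not describe which functions of $n$ can occur. Bournez et al. [6] exhibited a population protocol whose stationary mean has an irrational limit. Anderson and Moon [10] use stationary means of reaction networks to perform arithmetic.

Among computational results, the closest is that of Angluin et al. [7]. They showed that randomly scheduled population protocols can simulate logarithmic-space machines on unary input with high probability. Their protocols irreversibly elect a single leader, which manipulates individual agents. Soloveichik [8] embedded computations in suitably initialised reaction networks that tolerate perturbed rates. Exact counting from arbitrary configurations is possible when the memory of each agent grows with $n$ [9]. Our chains are irreducible, every component has one bit, and all counts are of order $n$.

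Recalde, Haddad and Silva [11] showed that timed continuous Petri nets, without noise, simulate Turing machines. Braverman, Rojas and Schneider [12] related the invariant measures of maps with noise of size $\epsilon$ to computation in space polynomial in $\log(1/\epsilon)$. In their lower bound the map may depend on $\epsilon$. Here the system is fixed, and the noise level is its only input. Chazottes and Hochman [13] obtained an analogous failure of convergence for Gibbs states as the temperature tends to zero.

Several ingredients are borrowed. The stack encoding follows Siegelmann and Sontag [14]. Representing a bounded counter by two-state components is familiar from translations between Petri nets and PEPA [15]. Master–slave registers and charge-balancing integrators are standard in electronics, and inferring the size of a quantum from fluctuations goes back to Schottky's analysis of shot noise.

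## 8. Conclusions

For irreducible PEPA models with finite rational rates and rewards that settle in polynomial time, we have characterised the dependence of the steady state on the concentration level, up to $o(1)$. Irreducibility, large counts and a convergent fluid solution do not together guarantee that the steady state has a limit, or even that neighbouring levels behave alike.

The results are asymptotic. The models are large, use multi-way synchronisation, and are only shown to behave as described for very large $n$. We leave open the exact characterisation without a bound on the settling time, and whether two-party synchronisation suffices.

## Appendix

We use the continuous time Bernstein–Freedman inequality [17]. Suppose a martingale starts at zero, has jumps of size at most $c$, and has predictable quadratic variation at most $v$ on $[0,L]$. Then
$$\Pr\Big[\sup_{t\le L}|M(t)|\ge x\Big]\le2\exp\Big(-\frac{x^2}{2(v+cx)}\Big).$$

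Suppose $M$ compensates jumps of size $O(1/n)$ occurring at rate $O(n)$. Apply the inequality with $x=n^{-1/2}\sqrt L\log n$ on every interval of length $L$ with integer endpoints. A union bound gives, w.o.p.,
$$|M(t)-M(s)|=O\big(n^{-1/2}\log n\,\sqrt{1+t-s}\,\big).\tag{A.1}$$

**Confinement.** Suppose a bounded coordinate has inward drift at least $1/2$ outside an interval. During a stay of length $t$ outside, its outward displacement is at most $-t/2+\varepsilon\sqrt{1+t}$, by (A.1). So w.o.p. it reaches the interval in bounded time and afterwards stays within $o(1)$ of it.

**Proof of Lemma 1.**

*(d)* Let the two copies jump together whenever possible. At distance $\delta$, their upward rates differ by at least $n\delta/2$, and so do their downward rates. Every unmatched jump reduces the distance by $1/n$. The distance therefore has drift at most $-\delta$.

*(a)* By confinement, non-sources avoid the ends of their ranges after a bounded time. Sources have outward rate zero there. So no jump is suppressed, and (1) gives the drift $I_j-z_j$. The bound on $M_j$ is (A.1), and the bound on $\nu_j$ follows by integration by parts.

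Let $P_t$ be the semigroup of the sources. By (d), the function $u=\int_0^\infty(P_t\psi-\bar\psi)\,dt$ is Lipschitz, uniformly in $n$. Dynkin's formula writes $\int_s^t(\psi-\bar\psi)$ as $u(\xi(s))-u(\xi(t))$ plus the increment of a martingale satisfying (A.1). After time $\log n$ the sources are $O(n^{-1/2}\log n)$, so the required bound follows.

*(b)* The function $z_j-\nu_j$ solves $\dot w=I_j-w$. Apply variation of constants.

*(c)* By optional stopping, the mean exit time from any state of the region is at most $Bn/c$. Given the past, each period of length $2Bn/c$ thus ends the stay with probability at least $1/2$. Use $\log^2n$ such periods, and take a union bound over integer starting times. ∎
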